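# Nonparametric causal structure learning on sparse graphs with few short cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric versions of the PC algorithm condition on sets as large as the maximum degree $q$ of the underlying directed acyclic graph (DAG), and such tests suffer from the curse of dimensionality. We show that structure learning can avoid this curse when short cycles are rare. We consider $p$ variables in $[0,1]$, with no latent or selection variables, whose conditional densities are bounded above and below and Hölder of order $s\in(1/2,1]$. We assume restricted strong faithfulness with a small margin $\lambda$, measured by the expected squared conditional distance covariance. If the skeleton has no cycle of length at most six, the minimax sample size for recovering the equivalence class has the parametric order $\lambda^{-1}\log p$, for every fixed $q$. If at most $\eta$ vertices within distance two of any vertex lie on such cycles, then order $\lambda^{-1-3\eta/(2s)}\log p$ suffices. For $3\le\eta\le\min(q+1,p)$, order $\lambda^{-1-(\eta-2)/(4s)}$ is necessary. No correlation decay is assumed. The constants depend on $q$, and one component of the estimator is obtained non-constructively from the minimax theorem.

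## 1 Introduction

Under causal sufficiency and faithfulness, the distribution of a random vector determines its causal DAG up to Markov equivalence. The PC algorithm (Spirtes et al., 2000) finds the equivalence class through conditional independence tests. It is consistent in high dimensions for Gaussian models (Kalisch and Bühlmann, 2007) and Gaussian copulas (Harris and Drton, 2013).

Chakraborty and Shojaie (2021) sought the same guarantee for general distributions, using tests based on conditional distance covariance (CdCov; Wang et al., 2015). The obstacle is the conditioning set. Conditional independence is not uniformly testable without regularity (Shah and Peters, 2020), and under smoothness the optimal rates are nonparametric (Neykov et al., 2021). Jamshidi et al. (2024) obtain root-$n$ accuracy for the tests inside PC, using conditional mutual information, when the smoothness exceeds $1+q/2$. Gao et al. (2025) find the optimal nonparametric sample size for polyforests under a total variation margin. In that case one conditioning variable suffices.

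Chakraborty and Shojaie close their paper by suggesting that local separation be brought to the nonparametric setting, to reduce the cost of vertices of large degree. For linear models, Sondhi and Shojaie (2019), following Anandkumar et al. (2012), condition only on small sets that block the short paths. They assume that long paths contribute negligibly, for example through walk-summability. Without such an assumption, long paths can mask or imitate a weak edge.

This work shows that a scarcity of short cycles by itself removes the degree from the exponent of the sample size. We assume bounded degree, Hölder conditional densities bounded above and below, and a CdCov faithfulness margin $\lambda$. For girth at least seven, Lipschitz continuity then gives the parametric sample size $\lambda^{-1}\log p$, whatever the fixed degree. This is so although the conditional densities are functions of up to $q+1$ variables, and although some pairs of vertices cannot be separated by fewer than $q$ others. When short cycles are allowed, we bound the exponent of $1/\lambda$ from above and below in terms of the number of nearby vertices on them.

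The proof replaces the unknown density by a *surrogate*. The surrogate need not be close to the truth in $L^2$. It nearly satisfies the same factorizations, and its factors are close to the true ones in a weak sense. These two properties turn out to identify a sink and its parents.

Several ingredients are borrowed. The surrogate rests on the pinning argument of Montanari (2008) and Raghavendra and Tan (2012), and on hyperbolic cross approximation (Dũng et al., 2018). Replacing factors one at a time follows the counting lemma for linear hypergraphs (Kohayakawa et al., 2010). Learning a DAG by recursively removing vertices appears in Mokhtarian et al. (2021). That functionals can be estimated much faster than the underlying functions is familiar from Robins et al. (2008).

Section 2 gives background. Section 3 presents the estimator and the upper and lower bounds. Section 4 contains the proofs, and Section 5 discusses limitations.

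## 2 Background

### 2.1 Preliminaries on graphical modeling

Let $G$ be a DAG on $V=\{1,\dots,p\}$, with $p\ge2$. The *family* of $u$ is $F_u=\{u\}\cup\mathrm{pa}(u)$. The *blanket* of $v$ consists of the other vertices that share a family with $v$. If all degrees are at most $q$, a blanket has at most $q^2$ vertices. A *sink* is a vertex without children.

A density $\pi$ on $[0,1]^V$ *factorizes* along $G$ if
$$\pi(x)=\prod_u f_u(x_u\mid x_{\mathrm{pa}(u)}).$$
We call the conditional densities $f_u$ *mechanisms*, and write $\pi_T$ for the marginal on $T$.

Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990). An edge $v\to y$ is *covered* if $\mathrm{pa}(y)=\mathrm{pa}(v)\cup\{v\}$. Reversing a covered edge gives a Markov equivalent DAG (Chickering, 1995).

Distances and cycles refer to the skeleton. A vertex is *cyclic* if it lies on a cycle of length at most six.

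For $S\subseteq V\setminus\{a,b\}$, the triple $(a,b,S)$ is *active* if one of the following holds:

- $a$ and $b$ are adjacent;
- some unshielded triple $a-c-b$ has $c$ as a collider and $c\in S$;
- some unshielded triple $a-c-b$ has $c$ as a non-collider and $c\notin S$.

### 2.2 Conditional distance covariance

Let $\rho(a,b\mid S)=\mathbb E\,\mathrm{CdCov}^2(X_a,X_b\mid X_S)$. For variables in $[0,1]$, Plancherel's identity gives
$$\rho(a,b\mid S)=4\,\mathbb E\int_0^1\!\!\int_0^1\mathrm{Cov}\big(1\{X_a\le t\},1\{X_b\le t'\}\mid X_S\big)^2\,dt\,dt'. \tag{2.1}$$
This vanishes exactly under conditional independence. Like a squared partial correlation, it is quadratic in the strength of the dependence.

### 2.3 Notation and mixed smoothness

Fix $s\in(1/2,1]$, $\kappa\ge2$, and integers $q\ge2$ and $\eta\ge0$. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on these four numbers. Put
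$$d=\max(1,\eta),\qquad \alpha=s/d,\qquad K=2(q+1)^3 .$$

A function $g$ on a cube is *$\Lambda$-regular* if $1/\Lambda\le g\le\Lambda$, and $|g(x)-g(y)|\le\Lambda|x_j-y_j|^s$ whenever $x$ and $y$ differ only in coordinate $j$. It is *regular* if this holds with $\Lambda\lesssim1$.

We write $\langle g\rangle_W$ for the integral of $g$ over $x_W$, and $\partial_ag=g-\langle g\rangle_a$. The operators $\partial_a$ are commuting orthogonal projections in $L^2$. The product $\partial_a\partial_b$ annihilates every function that is free of $x_a$ or of $x_b$.

Let $x^{J}$ denote $x$ with its coordinates in $J$ replaced by those of $y$. For $g$ on $[0,1]^F$, define
$$\Delta_Jg(x;y)=\sum_{J'\subseteq J}(-1)^{|J'|}g(x^{J'}),\qquad \|g\|_{\rm mix}=\max_{J\subseteq F}\ \sup_{x,y}\frac{|\Delta_Jg(x;y)|}{\prod_{j\in J}|x_j-y_j|^\alpha}.$$
The term $J=\emptyset$ is the supremum norm.

We also need a weak norm. For disjoint $I,J\subseteq F$ and $t\in[0,1]^J$, let
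$$M_{I,J}w(x_I,t)=\sup_{\|g\|_{\rm mix}\le1}\Big|\int_{[0,1]^{F\setminus I}}w(x_I,y)\,1\{y_J\le t\}\,g(y)\,dy\Big|,$$
$$\|w\|_*=\sum_{|I|\le\eta}\ \sum_{J\subseteq F\setminus I}\|M_{I,J}w\|_{L^2(dx_I\,dt)} .$$

## 3 Methodology and Theory

### 3.1 Surrogate densities

Let $|T|\le K$, and let $\mathcal D_T$ be the convex set of $\Lambda$-regular densities on $[0,1]^T$. The constant $\Lambda$ is fixed in Lemma 4.3.

A *pattern* consists of a set $U\subseteq T$ and a list of sets $F_u=\{u\}\cup N_u\subseteq T$. The list is indexed by distinct vertices $u\notin N_u$, and any two listed sets share at most $d$ vertices. Given $\pi\in\mathcal D_T$, put
$$f_u=\pi_{F_u}/\pi_{N_u},\qquad \mu=\pi\Big/\prod_u f_u .$$
We say that $\pi$ *has the pattern* if:

- $\mu$ is free of $x_U$;
- for each listed $u$ and each fixed $x_{T\setminus F_u}$, the function $x_{F_u}\mapsto\mu(x)$ has mixed norm at most $\Lambda$.

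With $\Lambda'=2\Lambda^{2K+4}$, each $f_u$ is $\Lambda'$-regular and $1/\Lambda'\le\mu\le\Lambda'$.

**Definition.** A density $Q\in\mathcal D_T$ is an *$\varepsilon$-surrogate* of $\pi$ if the following holds for every pattern of $\pi$. There are $\Lambda'$-regular conditional densities $\bar f_u(x_u\mid x_{N_u})$, and a function $\bar\mu$ free of $x_U$ with values in $[1/\Lambda',\Lambda']$, such that
$$\Big\|Q-\bar\mu\prod_u\bar f_u\Big\|_2\le\varepsilon,\qquad \|f_u-\bar f_u\|_*\le\varepsilon\quad\text{for every listed }u. \tag{3.1}$$

The next theorem is the statistical core of the paper. Its estimator is not told which patterns $\pi$ has.

**Theorem 3.1.** *There is a constant $C_1$ with the following property. Let $0<\varepsilon\le1$, and observe $m\ge C_1\varepsilon^{-2-3\eta/s}$ independent draws from an unknown $\pi\in\mathcal D_T$.*

*(a) There is a randomized estimator $\widehat Q_T$ that, for every $\pi$, is an $\varepsilon$-surrogate of $\pi$ with probability at least $0.9$.*

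*(b) If $T=\{a,b\}\cup S$ and $|S|\le3\eta$, there is an estimator $\hat\rho$ that, for every $\pi$, satisfies $|\hat\rho^{1/2}-\rho(a,b\mid S)^{1/2}|\le\varepsilon$ with probability at least $0.9$.*

### 3.2 A peeling algorithm in high dimensions

We observe $n$ independent copies of $X$. Split them into $\lceil C_2\log p\rceil$ batches of equal size $m$, discarding any remainder, and define $\varepsilon$ by $m=C_1\varepsilon^{-2-3\eta/s}$.

In each batch, compute $\widehat Q_T$ for all $|T|\le K$, and $\hat\rho(a,b\mid S)$ for all $|S|\le\min(3\eta,q)$. Declare $(a,b,S)$ *independent* if $\hat\rho^{1/2}\le\varepsilon$ in more than half of the batches, and *dependent* otherwise.

The algorithm keeps a set $A$, initially $V$. A pair $(v,N)$ with $v\in A$, $N\subseteq A\setminus\{v\}$ and $|N|\le q$ is *accepted* if it satisfies one of three rules. The constants $C_0$ and $C_2$ are chosen in Section 4.

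**(R1) Few parents.** We have $|N|\le3\eta$, and:

- $(v,x,N)$ is declared independent for every $x\in A\setminus(N\cup\{v\})$;
- $(x,y,S)$ is declared dependent whenever $v\in\{x,y\}\cup S\subseteq N\cup\{v\}$.

**(R2) Many parents.** There are a set $N_0\subseteq N$ of size $\eta+2$ and pairwise disjoint sets $Y_w\subseteq A\setminus(N\cup\{v\})$, $w\in N_0$, each of size at most $q^2$, with the following property. For every $T\subseteq A$ of size at most $K$ that contains $v$, $N$ and all the $Y_w$, more than half of the batch estimates $Q=\widehat Q_T$ satisfy both
$$\big\{y\in T\setminus\{v\}:\ \|\partial_v\partial_y\log Q\|_2>C_0\varepsilon\big\}=N, \tag{3.2}$$
$$\|\partial_w\partial_y\log\langle Q\rangle_v\|_2\le C_0\varepsilon\quad\text{for } w\in N_0,\ y\in T\setminus(\{v,w\}\cup Y_w). \tag{3.3}$$

**(R3) One neighbor.** We have $\eta=0$ and $|N|=1$, and the property in (R2) holds with $N_0=\emptyset$.

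Rule (R2) says that $v$ interacts exactly with $N$, and that many members of $N$ have disjoint sets of interactions once $v$ is integrated out.

**Algorithm.**

1. While $A$ is nonempty, choose an accepted pair $(v,N)$ and a rule that accepts it. Join $v$ to each vertex of $N$, and delete $v$ from $A$. If no pair is accepted, stop with an arbitrary output.
2. For each unshielded triple $x-c-y$ of the resulting skeleton, find which of its vertices was deleted first. Mark the triple as a v-structure if that vertex is $c$. Also mark it if that vertex is an endpoint deleted by (R3) and $(x,y,\emptyset)$ is declared independent.

The algorithm performs a number of checks that is polynomial in $p$. We analyze it under the following conditions.

- **(A1)** The density of $X$ factorizes along $G$, and every mechanism is $\kappa$-regular.
- **(A2)** Every vertex of $G$ has degree at most $q$.
- **(A3)** For every $v$, at most $\eta$ cyclic vertices are at distance at most two from $v$.
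- **(A4)** $\rho(a,b\mid S)\ge\lambda$ for every active triple with $|S|\le q^4$.

For $\eta=0$, (A3) says that the girth is at least seven. Condition (A4) is a CdCov form of restricted strong faithfulness (Ramsey et al., 2006; Uhler et al., 2013). It concerns only pairs at distance at most two, but involves larger conditioning sets than PC uses.

**Theorem 3.2.** *Assume (A1)–(A4), with $s\in(1/2,1]$ and $0<\lambda\le1$. There is a constant $C=C(q,\eta,s,\kappa)$ such that, if*
$$n\ge C\,\lambda^{-1-3\eta/(2s)}\log p,$$
*the algorithm returns the skeleton and the v-structures of $G$ with probability at least $1-p^{-2}$. The algorithm does not use the value of $\lambda$.*

### 3.3 Lower bounds

Let $n^*$ be the least sample size at which some estimator recovers the equivalence class with probability at least $3/4$ under every model satisfying (A1)–(A4).

**Theorem 3.3.** *There are constants $c,\lambda_0>0$ such that, for $0<\lambda\le\lambda_0$:*

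*(a) $n^*\ge c\,\lambda^{-1}\log p$;*

*(b) $n^*\ge c\,\lambda^{-1-r/(4s)}$ for every integer $r$ with $1\le r\le\min(\eta-2,\,q-1,\,p-2)$.*

**Corollary 3.4.** *For DAGs of girth at least seven satisfying (A1), (A2) and (A4), with $q$, $\kappa$ and $s\in(1/2,1]$ fixed and $\lambda\le\lambda_0$, we have $n^*\asymp\lambda^{-1}\log p$.*

**Remark 3.1.** Join $a$ to $b$ by $q$ internally disjoint directed paths of length four. This graph has girth eight, and every separator of $a$ and $b$ has at least $q$ vertices. The construction proving Theorem 3.3(b) shows that one test given $q$ variables, valid over regular densities with margin $\lambda$, needs order $\lambda^{-1-q/(4s)}$ observations. For fixed $p$ and small $\lambda$, the whole equivalence class is therefore cheaper to learn than that single test is to perform.

**Remark 3.2.** Some restriction like (A3) is necessary. The models used for Theorem 3.3(b) are bounded and have margin $\lambda$ on every d-connected triple. Take $s=1$, $\lambda=n^{-\gamma}$ with $0<\gamma<1/4$, and a fixed $r>4(1-\gamma)/\gamma$. Then no estimator of the skeleton is consistent along all such sequences. Hence Theorem 3.3 of Chakraborty and Shojaie (2021), with their dependence measure read as the population quantity (2.1), needs further assumptions.

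## 4 Proofs of the Theoretical Results

We begin with standard facts about mixed smoothness. All cubes in the next lemma have dimension at most $K$.

**Lemma 4.1.**

*(a) A regular function of at most $d$ coordinates has mixed norm $\lesssim1$. Bounded mixed norm is preserved by products of boundedly many factors, by reciprocals of functions bounded below, and by integration over a parameter against a measure of bounded mass.*

*(b) If $\|g\|_{\rm mix}\lesssim1$, then $g=\sum_\ell g_\ell$ over multi-indices $\ell\ge0$, with $|g_\ell|\lesssim2^{-\alpha|\ell|}$. Here $|\ell|=\sum_j\ell_j$, and $g_\ell$ is constant on each of the $2^{|\ell|}$ dyadic boxes with side lengths $2^{-\ell_j}$.*

*(c) For $0<\varepsilon\le1$ there is an integer $L\ge0$ such that*
$$\sum_{|\ell|>L}2^{-\alpha|\ell|}\lesssim\varepsilon,\qquad 1\le R:=\sum_{|\ell|\le L}2^{(1/2-\alpha)|\ell|}\lesssim\varepsilon^{-\eta/(2s)},$$
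*where the sums run over $\ell\in\mathbb N_0^K$.*

*Proof.* (a) A nonzero mixed difference involves at most $d$ coordinates. For $J\neq\emptyset$ it is $\lesssim\min_{j\in J}|x_j-y_j|^s\le\prod_{j\in J}|x_j-y_j|^\alpha$. For products, use
$$\Delta_J(gh)(x;y)=\sum_{J'\subseteq J}\Delta_{J'}g(x;y)\,\Delta_{J\setminus J'}h(x^{J'};y).$$
For reciprocals, apply this identity to $g\cdot(1/g)=1$ and induct on $|J|$. For integrals, use the triangle inequality.

(b) Let $P_{j,l}$ average coordinate $j$ over dyadic intervals of length $2^{-l}$, with $P_{j,-1}=0$. Put $g_\ell=\prod_j(P_{j,\ell_j}-P_{j,\ell_j-1})g$. Each value of $g_\ell$ is an average of differences $\Delta_Jg(x;y)$ with $J=\{j:\ell_j\ge1\}$ and $|x_j-y_j|\le2^{1-\ell_j}$. This gives the bound. The series converges to $g$ by uniform continuity.

(c) Take the least $L$ with $(1+L)^K2^{-\alpha L}\le\varepsilon$. If $\alpha>1/2$, then $R\lesssim1$. Otherwise $\alpha=s/\eta$, and $R\lesssim\varepsilon^{1-1/(2\alpha)}\log^C(2/\varepsilon)\lesssim\varepsilon^{-\eta/(2s)}$. ∎

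### Proof of Theorem 3.1

It suffices to obtain errors $\lesssim\varepsilon$ from $m\gtrsim\varepsilon^{-2-3\eta/s}$ observations, and then rescale $\varepsilon$.

**Part (a).** We first let $\pi$ be random, with an arbitrary finitely supported prior on $\mathcal D_T$. Given $\pi$, let $X^1,X^2,\dots$ be independent draws from it. Let $\theta$ be the set of patterns of $\pi$; it takes boundedly many values.

Let $\nu$ be a power of two, and let $k$ be uniform on $\{\nu,\dots,2\nu-1\}$, independently of everything else. Write $\mathbb E_j$ for expectation given $\theta,X^1,\dots,X^j$. Put
$$Q=\mathbb E[\pi\mid X^1,\dots,X^k],\qquad \bar\pi=\mathbb E_k\pi .$$
Both belong to $\mathcal D_T$, and $Q$ does not use $\theta$. Call a real random variable $Z$ *admissible* if it is a bounded function of $(\pi,X^1,\dots,X^\nu)$.

*Step 1: pinning.* For admissible $Z$ and $j\ge\nu$, Bayes' formula gives
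$$\mathbb E_{j+1}Z-\mathbb E_jZ=\frac{\mathbb E_j\big[Z\{\pi(x)-\mathbb E_j\pi(x)\}\big]}{\mathbb E_j\pi(x)}\bigg|_{x=X^{j+1}} .$$
The conditional density of $X^{j+1}$ is $\mathbb E_j\pi\le\Lambda$. The second moments of these martingale increments sum to at most $\mathbb EZ^2$. Averaging over $j=k$ gives
$$\mathbb E\int\big(\mathbb E_k[Z(\pi-\bar\pi)(x)]\big)^2dx\le\Lambda\,\mathbb EZ^2/\nu. \tag{4.1}$$

The same argument applies without conditioning on $\theta$. Use that version with $Z=1\{\theta=\theta_0\}$. The inner expectation is then the posterior probability of $\theta_0$ times the value of $\bar\pi-Q$ at $\theta=\theta_0$. Summing over $\theta_0$ yields
$$\mathbb E\|\bar\pi-Q\|_2\lesssim\nu^{-1/2}. \tag{4.2}$$

In Steps 2–5 we condition on a value of $\theta$ and fix one of its patterns. Inequality (4.1) also holds for this conditional prior. Set
$$\bar f_u=\bar\pi_{F_u}/\bar\pi_{N_u},\qquad \bar\mu=\mathbb E_k\mu .$$
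These functions have the bounds and regularity required of a surrogate, and $\bar\mu$ is free of $x_U$.

*Step 2: smooth multipliers.* Call a random function $w$ with $|w|\lesssim1$ *$\gamma$-negligible* if, for every admissible $Z$, there is a random function $e_Z\ge0$ with
$$|\mathbb E_k[Zw(x)]|\lesssim\varepsilon\,\mathbb E_k|Z|+e_Z(x),\qquad \mathbb E\int e_Z^2\lesssim\gamma^2\,\mathbb EZ^2 .$$
We claim that if $w$ is $\gamma$-negligible, and $g$ is determined by $\pi$ with $\|g\|_{\rm mix}\lesssim1$, then $gw$ is $R\gamma$-negligible.

By Lemma 4.1, uniformly in $x$,
$$g=\sum_{|\ell|\le L}\sum_b c_{\ell b}1_b+O(\varepsilon),\qquad |c_{\ell b}|\lesssim2^{-\alpha|\ell|},$$
where $b$ runs over the boxes of level $\ell$. Apply negligibility to each admissible variable $Zc_{\ell b}$. A point lies in one box per level, so the terms containing $\varepsilon$ sum to $\lesssim\varepsilon\,\mathbb E_k|Z|$.

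What remains is $\sum_\ell\sum_b1_b\,e_{Zc_{\ell b}}$. The boxes of one level are disjoint, so its norm in $L^2(\mathbb P\otimes dx)$ is
$$\lesssim\sum_{|\ell|\le L}2^{|\ell|/2}\,2^{-\alpha|\ell|}\,\gamma\,(\mathbb EZ^2)^{1/2}\le R\gamma\,(\mathbb EZ^2)^{1/2}.$$
This proves the claim.

*Step 3: factorization.* Fix a listed $u$, and write $F=F_u$ and $N=N_u$. We have
$$\pi_N=\Big\langle\mu\prod_{u'\ne u}f_{u'}\Big\rangle_{T\setminus F}.$$
Each $f_{u'}$ depends on at most $d$ coordinates in $F$. By Lemma 4.1(a), $\|1/\pi_N\|_{\rm mix}\lesssim1$.

By (4.1) and Jensen's inequality, $\pi_F-\bar\pi_F$ and $\pi_N-\bar\pi_N$ are $\nu^{-1/2}$-negligible. Also,
$$f_u-\bar f_u=\frac{\pi_F-\bar\pi_F}{\pi_N}-\bar f_u\,\frac{\pi_N-\bar\pi_N}{\pi_N}.$$
The bounded factor $\bar f_u$ can be taken outside $\mathbb E_k$. So Step 2 shows that
$$f_u-\bar f_u\ \text{ is }\ R\nu^{-1/2}\text{-negligible}. \tag{4.3}$$

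Order the listed vertices and telescope:
$$\bar\pi-\bar\mu\prod_u\bar f_u=\sum_u\Big(\prod_{u'<u}\bar f_{u'}\Big)\,\mathbb E_k\Big[(f_u-\bar f_u)\,\mu\prod_{u'>u}f_{u'}\Big].$$
For fixed $x_{T\setminus F_u}$, the multiplier $\mu\prod_{u'>u}f_{u'}$ has bounded mixed norm in $x_{F_u}$. Apply Step 2 again, take $Z=1$, and integrate over $x_{T\setminus F_u}$. This gives
$$\mathbb E\Big\|\bar\pi-\bar\mu\prod_u\bar f_u\Big\|_2\lesssim\varepsilon+R^2\nu^{-1/2}. \tag{4.4}$$

*Step 4: linear functionals.* Fix a bounded nonrandom function $\varphi$ on $[0,1]^{F_u}$. Put
$$\tau=\int f_u\varphi,\qquad \bar\tau=\int\bar f_u\varphi,\qquad \sigma_\nu^2=\mathbb E(\tau-\mathbb E_\nu\tau)^2,$$
$$a_\nu=\varepsilon\|\varphi\|_1+R\nu^{-1/2}\|\varphi\|_2 .$$
Using (4.3) first with a general admissible $Z$ and then with $Z=1$, we get
$$|\mathbb E[Z(\tau-\bar\tau)]|\lesssim a_\nu(\mathbb EZ^2)^{1/2},\qquad \mathbb E(\mathbb E_k\tau-\bar\tau)^2\lesssim a_\nu^2 .$$
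Take $Z=\tau-\mathbb E_\nu\tau$. These two bounds and the Cauchy–Schwarz inequality give
$$\sigma_{2\nu}^2\le\mathbb E(\tau-\mathbb E_k\tau)^2=\mathbb E[Z(\tau-\mathbb E_k\tau)]\le Ca_\nu\sigma_\nu .$$

This holds for every power of two. Moreover $\sigma_1\lesssim a_1$ and $a_\nu^2\le2a_{2\nu}^2$. By induction, $\sigma_\nu\le C'a_\nu$ for a constant $C'\ge2C$. Since $\mathbb E(\tau-\mathbb E_k\tau)^2\le\sigma_\nu^2$, we conclude that
$$\mathbb E(\tau-\bar\tau)^2\lesssim a_\nu^2. \tag{4.5}$$

*Step 5: the weak norm.* Fix $I,J,x_I,t$ as in the definition of $\|\cdot\|_*$. Let $h=1/\lceil\varepsilon^{-1/s}\rceil$, and let $\Gamma$ be the grid cube of side $h$ containing $x_I$.

In $M_{I,J}(f_u-\bar f_u)(x_I,t)$, replace evaluation at $x_I$ by averaging over $\Gamma$. By regularity this costs $O(\varepsilon)$. Then expand the test function by Lemma 4.1. We obtain
$$M_{I,J}(f_u-\bar f_u)(x_I,t)\lesssim\varepsilon+\sum_{|\ell|\le L}\sum_b2^{-\alpha|\ell|}\Big|\int(f_u-\bar f_u)\varphi_{\ell b}\Big|,$$
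where $\varphi_{\ell b}=h^{-|I|}1_\Gamma\,1_b\,1\{y_J\le t\}$. These functions are nonrandom, with
$$\|\varphi_{\ell b}\|_1\le2^{-|\ell|},\qquad \|\varphi_{\ell b}\|_2\le h^{-\eta/2}2^{-|\ell|/2}.$$
Apply (4.5) and Minkowski's inequality, and integrate over $(x_I,t)$:
$$\mathbb E\|f_u-\bar f_u\|_*\lesssim\varepsilon+R^2h^{-\eta/2}\nu^{-1/2}\lesssim\varepsilon+\varepsilon^{-3\eta/(2s)}\nu^{-1/2}. \tag{4.6}$$

*Step 6: removing the prior.* Take $\nu$ to be the largest power of two with $2\nu\le m$. Then (4.2), (4.4) and (4.6) are all $\lesssim\varepsilon$. By the Arzelà–Ascoli theorem, $\mathcal D_T$ has a finite $\varepsilon$-net in $L^2$; round $Q$ to it. By Markov's inequality, the result is a $C\varepsilon$-surrogate with probability at least $0.9$. The constant $C$ does not depend on the prior.

A randomized rule with values in the net is a finite vector of nonnegative functions of the sample that sum to one. These rules form a convex, weak-* compact subset of a product of $L^\infty$ spaces. For each $\pi$, the probability of not returning a $C\varepsilon$-surrogate is a continuous affine function of the rule.

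We have shown that every finitely supported prior has Bayes risk at most $0.1$. By the minimax theorem, every finite subset of $\mathcal D_T$ admits a rule with maximum risk at most $0.1$. By compactness, one rule has this property on all of $\mathcal D_T$.

**Part (b).** Let $\Phi_{t,t'}(z)=\int_0^t\int_0^{t'}\pi(x_a,x_b,z)\,dx_b\,dx_a$. By (2.1),
$$\rho^{1/2}=2\,\big\|(\Phi_{t,t'}\Phi_{1,1}-\Phi_{t,1}\Phi_{1,t'})\,\Phi_{1,1}^{-3/2}\big\|_{L^2(dt\,dt'\,dz)} .$$
Estimate each $\Phi_{t,t'}$ by a histogram in $z$ with the side length $h$ of Step 5. The pointwise mean squared error is $\lesssim h^{2s}+(mh^{|S|})^{-1}\lesssim\varepsilon^2$. Clip the estimates to $[0,\Lambda]$, and that of $\Phi_{1,1}$ to $[1/\Lambda,\Lambda]$. The expression inside the norm is Lipschitz on these ranges, so Markov's inequality finishes the proof. ∎

### Lemmas for Theorem 3.2

Call $(A,H)$ a *reduction* if $A\subseteq V$, the DAG $H$ on $A$ has the same skeleton and v-structures as the induced graph $G[A]$, and $\pi_A$ factorizes along $H$. Every reduction satisfies (A2)–(A4). In Lemmas 4.2–4.7, all graphical notions and mechanisms refer to a reduction.

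**Lemma 4.2.** *Let $B$ be the blanket of $v$.*

*(a) If two distinct families share at least two vertices, all the shared vertices are cyclic. In particular, they share at most $d$ vertices.*

*(b) If $w\in B$ is not cyclic, no family avoiding $v$ contains both $w$ and another vertex of $B$.*

*(c) Let $w$ be a non-cyclic child of $v$, and put $B_1=F_w\setminus\{v\}$ and $B_2=B\setminus B_1$. No family other than $F_w$ meets both $B_1$ and $B_2\cup\{v\}$.*

*(d) Let $v$ be a sink. For a non-cyclic parent $w$, let $Y_w$ be its blanket in $H-v$. These sets are pairwise disjoint and avoid $\mathrm{pa}(v)$.*

*Proof.* The edges into $u$ form a star on $F_u$ with center $u$, and different stars are edge-disjoint. Define an *$r$-loop* to consist of $r$ distinct vertices and $r$ distinct families, cyclically arranged so that each family contains two consecutive vertices.

For $r=2$ or $3$, joining consecutive vertices within their stars gives a closed trail of length at most six. A closed trail decomposes into cycles. So the vertices of the loop and the centers of its families are all cyclic.

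(a) Any two shared vertices give a 2-loop. The bound $d$ follows from (A3).

(b) Suppose that a family $F\not\ni v$ contains $w$ and another $y\in B$. Choose families containing $\{v,w\}$ and $\{v,y\}$. Together with $F$, they form a 2-loop through $w$ if they coincide, and a 3-loop through $w$ otherwise.

(c) If such a family contains $v$, it forms a 2-loop with $F_w$. Otherwise it contains some $y\in B_2$, and it forms a 3-loop with $F_w$ and a family containing $\{v,y\}$. Either way, $w$ would be cyclic.

(d) The sets avoid $\mathrm{pa}(v)$ by (b). A vertex $y\in Y_w\cap Y_{w'}$ would then give a 3-loop on $w,y,w'$. ∎

**Lemma 4.3.** *There is a constant $\Lambda$ such that, for every reduction and every $T\subseteq A$ with $|T|\le K$, we have $\pi_T\in\mathcal D_T$. The mechanisms of $H$ are regular. Moreover, $\pi_T$ has the pattern that lists the families contained in $T$, with $U$ the set of vertices all of whose families lie in $T$.*

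*Proof.* First use the original factorization along $G$. At most $K(q+1)$ families meet $T$. The marginal $\pi_T$ is the integral of the product of their mechanisms against a positive measure in $x_{V\setminus T}$, formed from the other mechanisms. This measure has mass $\asymp1$, because $\pi_T$ integrates to one. Hence $\pi_T$ is regular. The mechanisms of any reduction are ratios of such marginals, so they are regular with a uniform constant.

Now factorize along $H$. The function $\mu$ of the stated pattern is the integral, against a measure of mass $\asymp1$, of the product of the mechanisms whose families meet $T$ but are not contained in it. It is free of $x_U$. Each factor depends on at most $d$ coordinates of a listed family, by Lemma 4.2(a). Lemma 4.1(a) now bounds the mixed norm. ∎

**Lemma 4.4.** *Let $g\asymp1$, and let $W$ and $D$ be disjoint sets of coordinates. Suppose that $\|\partial_w\partial_y\log g\|_2\le\delta$ for all $w\in W$ and $y\in D$. Then $g/\langle g\rangle_D$ is within $L^2$ distance $\lesssim\delta$ of a function $\asymp1$ that is free of $x_W$.*

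*Proof.* Put $l=\log g$. Telescoping over the coordinates of $W$ and $D$ gives
$$\big\|\,l-\langle l\rangle_W-(\langle l\rangle_D-\langle l\rangle_{W\cup D})\big\|_2\lesssim\delta .$$
After exponentiating, $g$ is within $O(\delta)$ of a product $g_1g_2$, with both factors $\asymp1$, $g_1$ free of $x_W$, and $g_2$ free of $x_D$. The required function is $g_1/\langle g_1\rangle_D$. ∎

In the next two lemmas, the $\bar f_u$ are regular conditional densities with $\|f_u-\bar f_u\|_*\le\varepsilon$. We write $g\approx g'$ for $\|g-g'\|_2\lesssim\varepsilon$. Both lemmas transfer faithfulness from the true mechanisms to the $\bar f_u$.

**Lemma 4.5.** *If $a\to u$, then $\sqrt\lambda\lesssim\varepsilon+\|\partial_a\partial_u\log\bar f_u\|_2$.*

*Proof.* Let $A_0$ consist of $u$ and its ancestors. Let $I$ be the set of cyclic parents of $u$ other than $a$, so that $|I|\le\eta$. Put $D=F_u\setminus I$.

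Consider the families $F_{u'}$ with $u'\in A_0$ that meet $D$, and let $S$ be the set of their vertices outside $D$. Then $I\subseteq S$ and $|S|\le(q+1)q^2\le q^4$. The conditional law of $X_D$ given $X_{A_0\setminus D}$ depends only on $X_S$.

Each of these families other than $F_u$ avoids $u$. It also meets $D$ in just one vertex, by Lemma 4.2(a), since $D\setminus\{u\}$ has at most one cyclic vertex. The conditional density of $X_D$ is therefore
$$f_u\prod_{j\in D\setminus\{u\}}g_j(x_j),$$
where the $g_j$ are regular probability densities depending on $x_S$. The conditional covariance in (2.1) equals
$$\int f_u\,1\{x_u\le t'\}\Big(1\{x_a\le t\}-\int_0^tg_a\Big)\prod_jg_j\ dx_D .$$
This expression is linear in $f_u$, and it vanishes if $f_u$ is replaced by a function free of $x_a$.

By Lemma 4.4, there is such a function $f^0$ with $\|\bar f_u-f^0\|_2\lesssim\|\partial_a\partial_u\log\bar f_u\|_2$. The product of the $g_j$ has bounded mixed norm. So the absolute value of the covariance is
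$$\lesssim M_{I,\{a,u\}}(f_u-\bar f_u)+M_{I,\{u\}}(f_u-\bar f_u)+\langle|\bar f_u-f^0|\rangle_D .$$
This bound depends on $x_S$ only through $x_I$, which has a bounded density. Take $L^2$ norms and apply (A4) to $(a,u,S)$. ∎

**Lemma 4.6.** *Let $B$ be the blanket of $v$, and put $\bar\Psi=\big\langle\prod_{u:\,v\in F_u}\bar f_u\big\rangle_v$. Let $B=B_1\cup B_2$ be a partition such that no family avoiding $v$ meets both parts. Suppose that*
$$\bar\Psi\approx k_1(x_{B_1})\,k_2(x_{B_2})$$
*with $k_1,k_2\asymp1$. Then for $w\in B_1$ and $y\in B_2$ there is a set $S\not\ni v$ with $|S|\le q^4$ and $\rho(w,y\mid S)\lesssim\varepsilon^2$.*

*Proof.* Let $S$ consist of the vertices outside $B\cup\{v\}$ that share a family with a vertex of $B$. Then $|S|\le q^4$. Given $X_S=x_S$, the density of $X_{B\cup\{v\}}$ is
$$g_1(x_{B_1})\,g_2(x_{B_2})\prod_{u:\,v\in F_u}f_u .$$
Here $g_1g_2$ is a constant $\asymp1$ times a product of boundedly many mechanisms whose families avoid $v$.

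Integrate this density against each of the four functions
$$1,\qquad 1\{x_w\le t\},\qquad 1\{x_y\le t'\},\qquad 1\{x_w\le t,\ x_y\le t'\}.$$
In each integral, replace the displayed $f_u$ by $\bar f_u$, one at a time. When replacing $f_u$, fix the coordinates outside $F_u$. Every other mechanism, true or replaced, depends on at most $d$ coordinates of $F_u$, so their product has bounded mixed norm. The change is thus $\lesssim M_{\emptyset,J}(f_u-\bar f_u)$ for some $J\subseteq\{w,y\}$.

The total change is $\lesssim\varepsilon$ in $L^2(dt\,dt')$, uniformly in $x_S$. Next integrate out $x_v$ and replace $\bar\Psi$ by $k_1k_2$, at a further cost $\lesssim\varepsilon$.

The conditional covariance is the product of the first and fourth integrals, minus the product of the other two. This combination vanishes for the product measure $(g_1k_1)(g_2k_2)$. The claim follows from (2.1). ∎

Let $\mathcal E$ be the event that every estimator in Section 3.2 meets its guarantee from Theorem 3.1 in more than half of the batches.

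**Lemma 4.7.** *There are constants $C_0,c>0$ such that the following holds on $\mathcal E$, for every reduction $(A,H)$ with $A\ne\emptyset$, if $\varepsilon\le c\sqrt\lambda$.*

*(a) Some pair is accepted.*

*(b) If (R1) or (R2) accepts $(v,N)$, then $v$ is a sink with parent set $N$ in a DAG equivalent to $H$.*

*(c) If (R3) accepts $(v,N)$, then the single vertex of $N$ is the only neighbor of $v$.*

*Proof.* Among the triples tested, those with $\rho=0$ are declared independent. Active triples are declared dependent, provided that $c<1/2$.

Suppose that $T\subseteq A$ contains all families containing $v$, that $|T|\le K$, and that $Q$ is an $\varepsilon$-surrogate of $\pi_T$. Use the pattern of Lemma 4.3. All factors in (3.1) are $\asymp1$, so
$$\log Q\approx\log\bar\mu+\sum_{F_u\subseteq T}\log\bar f_u, \tag{4.7}$$
$$\log\langle Q\rangle_v\approx\log\bar\mu+\log\bar\Psi+\sum_{F_u\subseteq T,\ v\notin F_u}\log\bar f_u . \tag{4.8}$$
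Fix $C_0$ larger than the implied constants in these two relations. From now on, implied constants may depend on $C_0$, and $c$ is chosen last.

Let $B$ be the blanket of $v$. Apply $\partial_v\partial_y$ to (4.7) and use Lemma 4.5. For small $c$ we obtain:

- **(i)** If $y\notin B$, then $\|\partial_v\partial_y\log Q\|_2\le C_0\varepsilon$.
- **(ii)** If $y$ is a neighbor of $v$ and only one family contains both, then $\|\partial_v\partial_y\log Q\|_2>C_0\varepsilon$.

Statement (ii) covers every non-cyclic neighbor, and every neighbor of a sink.

*Some pair is accepted.* Let $v$ be a sink and $N=\mathrm{pa}(v)$. If $|N|\le3\eta$, then (R1) holds by the Markov property and (A4).

Suppose that $|N|>3\eta$ and $|N|\ge2$. Then $|N|\ge2\eta+2$, so we can choose a set $N_0$ of $\eta+2$ non-cyclic parents. Take the sets $Y_w$ from Lemma 4.2(d). For every $T$ allowed in (R2), the set $U$ of the pattern contains $\{v\}\cup N_0$. Every surrogate satisfies (3.2), by (i) and (ii). It also satisfies (3.3), by (4.8) with $\bar\Psi=1$. So (R2) holds.

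In the remaining case $\eta=0$ and $|N|=1$, and the same argument gives (R3).

*Rule (R1) is correct.* By (A4), the declared independences force every neighbor of $v$ into $N$. They then force every other parent of a child of $v$ into $N$, because that child is a collider in $N$. Thus $B\subseteq N$.

Suppose that $v$ has children, and let $y$ be the first one in a topological order.

- If some $x\in\mathrm{pa}(v)$ is not a parent of $y$, then $\rho(x,y\mid\mathrm{pa}(y))=0$.
- If some $x\in\mathrm{pa}(y)\setminus\{v\}$ is not a parent of $v$, then $x$ is not a descendant of $v$, by the choice of $y$. So $\rho(v,x\mid\mathrm{pa}(v))=0$.

Both conclusions contradict the declared dependences in (R1). Hence $v\to y$ is covered. Reversing it gives a reduction in which $v$ has one child fewer. Repeat until $v$ is a sink.

Now $\mathrm{pa}(v)\subseteq N$. A vertex $x\in N\setminus\mathrm{pa}(v)$ would satisfy $\rho(v,x\mid\mathrm{pa}(v))=0$, again contradicting (R1). So $N=\mathrm{pa}(v)$.

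*Rules (R2) and (R3) are correct.* Let $T$ be the union of the sets $Y_w$ and of all families meeting $\{v\}\cup N$. Then
$$|T|\le q^3+(q+1)(q^2+1)\le K,$$
and $\bar\mu$ is free of the coordinates in $\{v\}\cup N$. Two majorities of the batches intersect, so some $Q$ is a surrogate and also satisfies (3.2) and (3.3).

By (i) and (ii), $N\subseteq B$, and $N$ contains every non-cyclic neighbor of $v$. Under (R3) no vertex is cyclic, and $v$ has a neighbor because $B\ne\emptyset$. This proves (c). Under (R2), if $v$ is a sink, then (i) and (ii) give $N=\mathrm{pa}(v)$. It remains to rule out that $v$ has a child.

Call $w\in N_0$ *good* if $(\{w\}\cup Y_w)\cap B$ contains no cyclic vertex. These $\eta+2$ sets are disjoint, and $B$ contains at most $\eta$ cyclic vertices. So at least two vertices are good. For a good $w$, Lemma 4.2(b) and (4.8) give
$$\partial_w\partial_y\log\bar\Psi\approx\partial_w\partial_y\log\langle Q\rangle_v\qquad\text{for }y\in B\setminus\{w\}. \tag{4.9}$$
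By (3.3), both sides are $\approx0$ if $y\notin Y_w$.

*Case 1: some good $w$ is not a child of $v$.* A child in $Y_w$ would be non-cyclic, and hence in $N$. Since $Y_w$ avoids $N$, it contains no child. So (4.9) is $\approx0$ for every child $y$.

The function $\bar\Psi$ integrates to one over the coordinates of the children, as one sees by integrating in reverse topological order. By Lemma 4.4, $\bar\Psi$ is therefore $\approx$ a function free of $x_w$. By Lemma 4.2(b), Lemma 4.6 applies with $B_1=\{w\}$.

The vertex $w$ is a parent of $v$ or of a child of $v$. So some child $y$ satisfies $w\to v\to y$ or $w\to y$. The triple $(w,y,S)$ is then active whenever $v\notin S$. Lemma 4.6 gives $\lambda\lesssim\varepsilon^2$, a contradiction for small $c$.

*Case 2: two good vertices $w,w'$ are children of $v$.* Put $B_1=F_w\setminus\{v\}$ and $B_2=B\setminus B_1$. By Lemma 4.2(c), $w'\in B_2$.

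We claim that (4.9) is $\approx0$ for every $y\in B_2$. Only $y\in Y_w$ needs an argument. Such a $y$ is outside $N$. By (3.2) and Lemma 4.4, $\log Q-\log\langle Q\rangle_v$ is $\approx$ a function free of $x_y$. Hence
$$\partial_w\partial_y\log\langle Q\rangle_v\approx\partial_w\partial_y\log Q\approx0 .$$
The last step uses (4.7), since no family contains both $w$ and $y$, by Lemma 4.2(c).

By Lemma 4.4, $\bar\Psi/\langle\bar\Psi\rangle_w\approx k_1(x_{B_1})$ with $k_1\asymp1$. Among the families containing $v$, only $F_w$ meets $B_1$. So $\langle\bar\Psi\rangle_w$ depends only on $x_{B_2}$, and Lemma 4.6 applies. Because $w\leftarrow v\to w'$, the triple $(w,w',S)$ is active whenever $v\notin S$. Again $\lambda\lesssim\varepsilon^2$, a contradiction. ∎

### Proof of Theorem 3.2

There are $\lesssim p^K$ local estimators. By Lemma 4.3 and Theorem 3.1, each succeeds in each batch with probability at least $0.9$. Hoeffding's inequality and a union bound give $\mathbb P(\mathcal E)\ge1-p^{-2}$ for large $C_2$. The sample size condition gives $\varepsilon\le c\sqrt\lambda$ for large $C$. We work on $\mathcal E$.

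We show by induction that the current set $A$ always carries a reduction $H$. Initially $H=G$. By Lemma 4.7(a), the algorithm does not stop early.

If $v$ is deleted by (R1) or (R2), pass to the equivalent DAG in which $v$ is a sink. Then $\pi_{A\setminus\{v\}}$ factorizes along $H-v$.

If $v$ is deleted by (R3), it is a sink, or a source with one child. In the second case, integrating out $x_v$ changes only the mechanism of that child. So again $\pi_{A\setminus\{v\}}$ factorizes along $H-v$.

In every case, $N$ is the set of neighbors of $v$ in $A$. The skeleton is therefore correct.

Finally, consider an unshielded triple $x-c-y$ at the time its first vertex is deleted.

- If that vertex is $c$, it has two neighbors and is deleted as a sink. The triple is a v-structure.
- If it is an endpoint deleted by (R1) or (R2), that endpoint is a sink. The triple is not a v-structure.
- If it is an endpoint $x$ deleted by (R3), then $c$ is its only neighbor. If the triple is a v-structure, $x$ is a source and $y$ is not its descendant, so $\rho(x,y\mid\emptyset)=0$. Otherwise $(x,y,\emptyset)$ is active.

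Step 2 of the algorithm is correct in all three cases. ∎

### Proof of Theorem 3.3

We use the standard mixture method (see Tsybakov, 2009). Suppose that the law of the sample under a mixture of alternatives has $\chi^2$ divergence less than one from its law under a null model. Then the total variation distance is less than $1/2$, and every test errs with probability more than $1/4$ under some model.

Put $g(x)=2x-1$. Variables not mentioned below are isolated and uniform.

**Part (a).** The null model is uniform, with the empty graph. For each pair $a<b$, take the single edge $a\to b$ and the density $1+\beta g(x_a)g(x_b)$. By (2.1), $\rho(a,b\mid S)=\beta^2/225$ for every $S$. Set $\beta=15\sqrt\lambda$, which is at most $1/2$ for small $\lambda$. These models satisfy (A1)–(A4).

The perturbations for different pairs are orthogonal. So the uniform mixture has
$$\chi^2=\frac{(1+25\lambda)^n-1}{\binom p2}.$$
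This is less than one if $n<(\log p)/(25\lambda)$.

**Part (b).** Let $G_0$ have the edges $z_i\to a$ and $z_i\to b$ for $i\le r$, and let $G_1$ also have the edge $a\to b$. Both graphs satisfy (A2) and (A3).

In the null model, the $z_i$ are independent and uniform, and
$$f_a=1+g(x_a)\bar g(z),\qquad f_b=1+g(x_b)\bar g(z),\qquad \bar g(z)=\frac1{4r}\sum_ig(z_i).$$
We check that $\rho>0$ on every active triple of $G_0$. By continuity, it suffices to exhibit dependence at one value of the conditioning variables.

- For $(z_i,a,S)$, set the conditioning variables to $1/2$. The conditional density is $1+g(x_a)g(z_i)/(4r)$. The pair $(z_i,b)$ is symmetric.
- For $(a,b,S)$ with some $z_i\notin S$, the same choice gives $1+c'g(x_a)g(x_b)$ with $c'>0$.
- For $(z_i,z_j,S)$ with $a\in S$, set $x_a=1$ and the other conditioning variables to $1/2$. This gives $1+\{g(z_i)+g(z_j)\}/(4r)$. The case $b\in S$ is symmetric.

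None of these densities is a product. Isolated variables do not affect $\rho$, so the null model has a positive margin depending only on $r$.

For the alternatives, fix a nonzero Lipschitz function $\psi$ on $[0,1]^r$ that vanishes on the boundary, with $|\psi|\le1$. Partition the cube into $h^{-r}$ cells of side $h$, and let $\psi_j$ be the rescaled copy of $\psi$ on cell $j$. For a sign vector $\xi$, replace $f_b$ by
$$f_b+\beta\,g(x_a)g(x_b)\,w_\xi(z),\qquad w_\xi=\sum_j\xi_j\psi_j,\qquad \beta=c_0h^s .$$
For small $c_0$, this is a $2$-regular mechanism for $G_1$.

By continuity of (2.1) in the density, the active triples of $G_0$ keep a constant margin when $h$ is small. The only new active triples are $(a,b,S)$ with all $z_i\in S$. For these, the conditional covariance is
$$\beta\,w_\xi(z)\,(t'^2-t')\,\mathrm{Cov}\big(1\{X_a\le t\},g(X_a)\mid z\big).$$
The $L^2(dt)$ norm of the last factor is positive and continuous in $z$, so $\rho\gtrsim\beta^2$. For small $\lambda$, we may thus choose $h\asymp\lambda^{1/(2s)}$ so that the null model and all alternatives satisfy (A4).

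Let $L_\xi$ be the likelihood ratio of one observation. The $\psi_j$ live on different cells, so
$$\mathbb E_0L_\xi L_{\xi'}=1+\beta^2\sum_j\xi_j\xi'_j\omega_j,\qquad 0\le\omega_j\lesssim h^r .$$
Mixing over uniform signs gives
$$1+\chi^2\le\prod_j\cosh(n\beta^2\omega_j)\le\exp(Cn^2\beta^4h^r).$$
Hence $\chi^2<1$ when $n$ is at most a small multiple of $\beta^{-2}h^{-r/2}\asymp\lambda^{-1-r/(4s)}$. ∎

## 5 Discussion

Under (A1)–(A4), the exponent of $1/\lambda$ in the sample size is bounded in terms of the short cycles of the skeleton, regardless of the fixed degree or the size of the separating sets. For girth at least seven, the optimal order is parametric.

Three limitations suggest further work. First, the result concerns sample size. The surrogate estimator is shown to exist but is not given explicitly, so the algorithm is not yet practical. Second, we have not tracked the dependence of the constants on $q$, so the results do not cover degrees that grow with $p$. Third, for $\eta>0$ the upper and lower exponents do not match, and we do not know whether girth five or six already gives the parametric rate. Extending the result to latent and selection variables, as in the FCI algorithm, also remains open.

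## References

Anandkumar, A., Tan, V.Y.F., Huang, F. and Willsky, A.S. (2012). High-dimensional Gaussian graphical model selection: walk summability and local separation criterion. *Journal of Machine Learning Research*, 13, 2293–2337.

Chakraborty, S. and Shojaie, A. (2021). Nonparametric causal structure learning in high dimensions. arXiv:2106.11415.

Chickering, D.M. (1995). A transformational characterization of equivalent Bayesian network structures. *Proceedings of UAI*.

Dũng, D., Temlyakov, V. and Ullrich, T. (2018). *Hyperbolic Cross Approximation*. Birkhäuser.

Gao, M., Wang, Y. and Aragam, B. (2025). Optimal structure learning and conditional independence testing. arXiv:2507.05689.

Harris, N. and Drton, M. (2013). PC algorithm for nonparanormal graphical models. *Journal of Machine Learning Research*, 14, 3365–3383.

Jamshidi, F., Ganassali, L. and Kiyavash, N. (2024). On sample complexity of conditional independence testing with Von Mises estimator with application to causal discovery. arXiv:2310.13553.

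Kalisch, M. and Bühlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *Journal of Machine Learning Research*, 8, 613–636.

Kohayakawa, Y., Nagle, B., Rödl, V. and Schacht, M. (2010). Weak hypergraph regularity and linear hypergraphs. *Journal of Combinatorial Theory, Series B*, 100, 151–160.

Mokhtarian, E., Akbari, S., Ghassami, A. and Kiyavash, N. (2021). A recursive Markov boundary-based approach to causal structure learning. *KDD Workshop on Causal Discovery*.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 385–403.

Neykov, M., Balakrishnan, S. and Wasserman, L. (2021). Minimax optimal conditional independence testing. *Annals of Statistics*, 49, 2151–2177.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proceedings of SODA*.

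Ramsey, J., Zhang, J. and Spirtes, P. (2006). Adjacency-faithfulness and conservative causal inference. *Proceedings of UAI*.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 335–421.

Shah, R.D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48, 1514–1538.

Sondhi, A. and Shojaie, A. (2019). The reduced PC-algorithm: improved causal structure learning in large random networks. *Journal of Machine Learning Research*, 20, 1–31.

Spirtes, P., Glymour, C. and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd edition. MIT Press.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41, 436–463.

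Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *Proceedings of UAI*.

Wang, X., Pan, W., Hu, W., Tian, Y. and Zhang, H. (2015). Conditional distance correlation. *Journal of the American Statistical Association*, 110, 1726–1734.
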